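\documentclass[a4paper,11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\emp}{\widehat{\bmu}_m}
\newcommand{\decr}[1]{{#1}^{\downarrow}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\tv}[1]{\nrm{#1}_{\mathsf{TV}}}
\newcommand{\near}[1]{\langle #1\rangle}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\rad}{\mathfrak{R}}
\newcommand{\dL}{d_{\mathsf{L}}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\Bin}{Bin}
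\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\mob}{mob}

\title{Hearing a discrete distribution from its learning curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curve of a discrete distribution is the expected total variation
error of the empirical measure, as a function of the sample size $m$. Earlier
work bounds the curve in terms of the distribution. We ask the inverse question
and show, by an explicit formula, that the curve determines the distribution up
to relabeling. Nothing is assumed about the support or the tail. In fact, curves
repel: for distributions that are not relabelings of each other, the root mean
square of $m^{3/2}$ times the difference of the curves is asymptotically at
least $1/80$. The exponent is sharp, and we describe all pairs that attain it.
The reconstruction is stable, uniformly over all distributions. Polynomially
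many values of the curve, known to polynomial precision, locate every mass, and
two curves are uniformly close exactly when the information spectra are close.
The empirical half-norm, the Rademacher complexity and the missing mass, which
are the usual proxies for the risk, do not repel and are at best
logarithmically stable.
\end{abstract}

\section{Introduction}

The basic measure of how hard it is to learn a discrete distribution $\bmu$ is
the total variation (TV) risk of the empirical measure $\emp$ of $m$ iid draws,
\[
R_m(\bmu):=\E\tv{\emp-\bmu}.
\]
We call the sequence $(R_m(\bmu))_{m\ge1}$ the \emph{learning curve} of $\bmu$.
Its order of magnitude is well understood, even for infinite support. By
\citet{BK13}, for $m\ge2$,
\begin{equation}\label{eq:BK}
\frac{\Lambda_m(\bmu)}4-\frac1{4\sqrt m}\le R_m(\bmu)\le\Lambda_m(\bmu),
\qquad
\Lambda_m(\bmu):=\sum_{\bmu(i)<1/m}\bmu(i)
+\frac1{2\sqrt m}\sum_{\bmu(i)\ge1/m}\sqrt{\bmu(i)}.
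\end{equation}
\citet{CKW20} replaced $\Lambda_m$ by the observable quantity
$\Phi_m(\emp)=m^{-1/2}\sum_i\sqrt{\emp(i)}$, a rescaled root of the empirical
half-norm. They also related the risk to the Rademacher complexity and to the
missing mass, and used the latter to show that a learning curve can decay
arbitrarily slowly.

These results all lead from the distribution to the curve. In the spirit of
\citet{Kac66}, we go the other way:
\begin{center}
\emph{If two distributions are equally hard to learn at every sample size,\\
must one be a relabeling of the other?}
\end{center}
There are reasons to expect a negative answer. Under squared $\ell_2$ loss, the
risk is $(1-\nrm{\bmu}_2^2)/m$, and the whole curve carries one number. Under
TV, whenever the half-norm is finite, $\sqrt m R_m(\bmu)$ converges to the one
number $\sum_i\sqrt{\bmu(i)(1-\bmu(i))/(2\pi)}$. The sequence
$(\Lambda_m(\bmu))$ records only two numbers about the masses in each interval
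$[1/m,1/(m-1))$, however many there are. Finally, when the curve decays slowly,
the contribution of any given atom is negligible next to that of the tail.

\paragraph{Our contributions.}
The answer is nevertheless positive, for every distribution on a countable set.
An atom of mass $p$ leaves a small kink in the curve each time $mp$ passes an
integer. Theorem~\ref{thm:inv} separates the resulting, infinitely many,
periodic signals and recovers each mass with its multiplicity.
Theorem~\ref{thm:repel} finds exactly how close two different curves can come
as $m\to\infty$. Theorems~\ref{thm:finite} and~\ref{thm:levy} show that the
reconstruction survives truncation and perturbation of the curve, with bounds
that do not depend on the distribution. Theorem~\ref{thm:proxy} shows that these
quantitative statements fail for all three proxies studied by \citet{CKW20}.

\paragraph{Definitions, notation and setting.}
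Let $\Delta_\N$ be the set of distributions on $\N=\{1,2,\dots\}$. We write
$\decr\bmu$ for the positive masses of $\bmu$ in non-increasing order, padded
with zeros if there are finitely many. The letters $c,C$ denote positive
universal constants that may change from line to line.

For real $x$, let $\{x\}$ be the fractional part, $\near x$ the distance to the
nearest integer, and $\ee(x)=e^{2\pi\mathrm ix}$. We put $\T=\R/\Z$ and identify
$\T\setminus\{0\}$ with $(0,1)$. The M\"obius function is $\mob$, so that
$\sum_{l\mid n}\mob(l)$ equals $1$ for $n=1$ and $0$ otherwise. The number of
divisors of $n$ is $\mathsf d(n)$; recall that $\mathsf d(n)\le Cn^{1/4}$.

Throughout, $q=1-p$. The risk is additive over atoms:
\[
R_m(\bmu)=\sum_ir_m(\bmu(i)),\qquad r_m(p):=\frac1{2m}\E|\Bin(m,p)-mp|.
\]
Since $r_m(p)=r_m(q)$, it is convenient to use the \emph{folded histogram}
\[
H_{\bmu}(p):=\#\{i:\near{\bmu(i)}=p\},\qquad 0<p\le1/2.
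\]
Then $R_m(\bmu)=\sum_pH_{\bmu}(p)r_m(p)$ and $\sum_pH_{\bmu}(p)\,p\le1$.
Folding loses nothing. Indeed, let $\bar\bmu$ be the sorted sequence of the
numbers $\near{\bmu(i)}$. Only a mass above $1/2$ is altered by folding, and it
remains the largest. Hence
\begin{equation}\label{eq:unfold}
\decr\bmu=\bar\bmu+(s_{\bmu},0,0,\dots),\qquad
s_{\bmu}=1-\nrm{\bar\bmu}_1=\nrm{\bmu}_2^2-\nrm{\bar\bmu}_2^2 .
\end{equation}

The \emph{information spectrum} of $\bmu$ \citep{Han03} is the law of
$I_{\bmu}=\log(1/\bmu(X))$, where $X\sim\bmu$. Let $G_{\bmu}$ be its
distribution function. The L\'evy distance $\dL(\bmu,\bnu)$ between two spectra
is the infimum of those $\lambda>0$ for which
\begin{equation}\label{eq:levydef}
G_{\bmu}(u)\le G_{\bnu}(u+\lambda)+\lambda
\quad\text{and}\quad
G_{\bnu}(u)\le G_{\bmu}(u+\lambda)+\lambda\qquad\text{for all }u\in\R.
\end{equation}
Finally, for an iid sample $X_1,\dots,X_m$ from $\bmu$, the missing mass is
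$U_m=\bmu(\N\setminus\{X_1,\dots,X_m\})$, and the Rademacher complexity is
$\rad_m=\E\sup_{f:\N\to\{0,1\}}\frac1m\sum_t\sigma_tf(X_t)$, where the
$\sigma_t$ are independent uniform signs.

\paragraph{Related work.}
Besides the papers above, work on the direct problem includes the sharp minimax
results of \citet{HJW15} and \citet{KOPS15}; see \citet{CKL26} for recent
distribution-dependent and empirical bounds in $\ell_\infty$. We know of no
earlier study of the inverse problem for the TV risk. Recovering $\decr\bmu$
from a \emph{sample} is a different task \citep{VV16}: our data are the values of
a population quantity.

The closest analogue concerns the expected missing mass
$\E U_m=\sum_i\bmu(i)(1-\bmu(i))^m$, which \citet{Hutter21} uses as a model
learning curve. Known exactly, it determines $\decr\bmu$ through the Hausdorff
moment problem, and Tauberian theorems tie its decay to the tail of $\bmu$
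\citep{Karlin67,GHP07}. The moment argument does not apply to $R_m$, because
$r_m$ is only piecewise polynomial. A related nonlinear problem asks whether
the first absolute moments of the partial sums of an iid sequence determine its
law. In general they do not \citep{BMS95}.

Several of our ingredients are classical. The closed form of $r_m$ is
de Moivre's; see \citet{DZ91} for its history and monotonicity properties.
Oscillating terms in the asymptotics of a single binomial go back to
\citet{Esseen45}, and are familiar from confidence intervals \citep{BCD02}.
M\"obius inversion of series of periodic Bernoulli functions appears in
\citet{Dav37}. Deconvolving while discarding the frequencies at which the kernel
is small is an idea used by \citet{Dev89}, and matching moments on
Chebyshev-type nodes is a standard source of counterexamples \citep{KV17}. The
obstacle to applying the binomial asymptotics here is that the oscillation of an
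atom has amplitude of order $p^{-1/2}m^{-3/2}$. These amplitudes are not
summable for \emph{any} distribution of infinite support, so the expansions
cannot be added. Our main tool, Lemma~\ref{lem:ticks}, replaces them with an
estimate in the mean that is summable for every distribution.

\section{Main results}

We begin with the inversion formula. It uses the rescaled second difference
\begin{equation}\label{eq:Y}
Y_m(\bmu):=\sqrt m\,\bigl[(m+1)R_{m+1}(\bmu)-2mR_m(\bmu)+(m-1)R_{m-1}(\bmu)\bigr],
\qquad m\ge1,
\end{equation}
in which the last term is zero for $m=1$. Put $\kappa:=1/(\pi^2\sqrt{2\pi})$.

\begin{theorem}\label{thm:inv}
For all $\bmu\in\Delta_\N$ and $\theta\in(0,1)$, the limit
\[
S_{\bmu}(\theta):=\lim_{M\to\infty}\frac1M\sum_{m=1}^MY_m(\bmu)\,\ee(-m\theta)
\]
exists. For every $x\in(0,1)$,
\[
\#\{i:\bmu(i)=x\}+\#\{i:\bmu(i)=1-x\}
=\frac{\sqrt{x(1-x)}}{\kappa}\sum_{l=1}^\infty\frac{\mob(l)}{l^2}
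\sum_{j=0}^{l-1}\frac{S_{\bmu}((x+j)/l)}{\sin^2(\pi(x+j)/l)},
\]
and the series converges absolutely. In particular, any tail of the learning
curve determines $\decr\bmu$.
\end{theorem}

One consequence is that no learning curve follows a smooth scaling law too
closely. If $R_m(\bmu)$ is within $o(m^{-3/2})$ of a finite linear combination
of terms $m^{-a}(\log m)^b$ with $a\ge0$, then $Y_m(\bmu)\to0$, and so $\bmu$ is
a point mass.

The next result says that different curves keep their distance, and that the
distance does not shrink as the distributions approach each other.

\begin{theorem}\label{thm:repel}
For all $\bmu,\bnu\in\Delta_\N$,
\begin{equation}\label{eq:repel}
\liminf_{M\to\infty}
\Biggl(\frac1M\sum_{m=1}^Mm^3\bigl(R_m(\bmu)-R_m(\bnu)\bigr)^2\Biggr)^{1/2}
\ge\frac1{160}
\Biggl(\sum_p\frac{(H_{\bmu}(p)-H_{\bnu}(p))^2}{p(1-p)}\Biggr)^{1/2}.
\end{equation}
The right-hand side is at least $1/80$ unless $\decr\bmu=\decr\bnu$. Moreover:
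\begin{enumerate}
\item[(a)] $R_m(\bmu)-R_m(\bnu)=o(m^{-3/2})$ if and only if $\decr\bmu=\decr\bnu$.
\item[(b)] $R_m(\bmu)-R_m(\bnu)=\bigO(m^{-3/2})$ if and only if
$H_{\bmu}-H_{\bnu}$ has finite support and
\[
\sum_p(H_{\bmu}(p)-H_{\bnu}(p))\sqrt{p(1-p)}=0.
\]
\end{enumerate}
\end{theorem}

Distributions on three atoms form a two-parameter family, on which (b) imposes a
single continuous constraint. So $o$ cannot be replaced by $\bigO$ in (a).

The first two theorems use infinitely many values of the curve. We now allow
only finitely many, each known approximately.

\begin{theorem}\label{thm:finite}
There is a universal constant $A$ such that the following holds for all
$\bmu,\bnu\in\Delta_\N$ and all integers $n\ge2$. If
$|R_m(\bmu)-R_m(\bnu)|\le n^{-A}$ for every $m\le n^A$, then
\[
\nrm{\decr\bmu-\decr\bnu}_\infty\le\frac1n
\qquad\text{and}\qquad
\tv{\decr\bmu-\decr\bnu}\le2\Lambda_n(\bmu).
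\]
\end{theorem}

Thus a polynomially long piece of the curve locates $\decr\bmu$ within twice the
error that \eqref{eq:BK} guarantees for $n$ draws from $\bmu$. Our value of $A$
is large and we have not tried to reduce it.

Theorem~\ref{thm:finite} says nothing about masses far below $1/n$, although
these may make up almost all of $\bmu$. The following result treats all scales
at once.

\begin{theorem}\label{thm:levy}
For all $\bmu,\bnu\in\Delta_\N$, the distance
$\eps:=\sup_m|R_m(\bmu)-R_m(\bnu)|$ satisfies
\[
\frac\eps2\;\le\;\dL(\bmu,\bnu)\;\le\;C\exp\Bigl(-c\sqrt{\log(1/\eps)}\Bigr).
\]
\end{theorem}

The upper bound decays faster than any power of $1/\log(1/\eps)$. We do not know
whether it can be improved to a power of $\eps$. Our proof is limited by
possible clusters of zeros of a function closely related to the Riemann zeta
function on the critical line; see Lemma~\ref{lem:kernel}.

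Lastly, the proxies for the risk behave differently.

\begin{theorem}\label{thm:proxy}
Let $V_m(\bmu)$ stand for any of $\E\Phi_m(\emp)$, $\rad_m$ and $\E U_m$. In each
statement below, one pair of distributions serves for all three.
\begin{enumerate}
\item[(a)] For every $b\in\N$ there are finitely supported $\bmu,\bnu$ with
$\decr\bmu\ne\decr\bnu$ and $V_m(\bmu)-V_m(\bnu)=\bigO(m^{-b})$.
\item[(b)] For every $N\in4\N$ there are $\bmu,\bnu$ on $N$ atoms with
\[
\sup_m|V_m(\bmu)-V_m(\bnu)|\le9e^{-N},\qquad
\nrm{\decr\bmu-\decr\bnu}_\infty\ge\frac1{N^2},\qquad
\dL(\bmu,\bnu)\ge\frac1{2N}.
\]
This pair also has $R_m(\bmu)=R_m(\bnu)$ for all $m\le N/2$.
\end{enumerate}
\end{theorem}

So Theorems~\ref{thm:repel}, \ref{thm:finite} and~\ref{thm:levy} are all false
for each proxy. The last assertion shows that the number of values used in
Theorem~\ref{thm:finite} must grow polynomially with $n$.

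\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:inv}}

We first derive an exact recursion for one atom. We then show that its second
difference is close in the mean to a periodic train of pulses, with an error
proportional to the mass of the atom. Put
\[
a_p:=\sqrt{\frac{pq}{2\pi}},\qquad
\tau_p(u):=\min\Bigl\{\frac{\{u\}}p,\frac{1-\{u\}}q\Bigr\}\in[0,1].
\]

\begin{lemma}[One atom]\label{lem:atom}
For $0<p<1$ and $m\ge1$,
\begin{align}
r_m(p)&=pq\,\PR\bigl(\Bin(m-1,p)=\lfloor mp\rfloor\bigr),\label{eq:moivre}\\
mr_m(p)-(m-1)r_{m-1}(p)&=\tau_p(mp)\,r_m(p),\label{eq:rec}\\
|\sqrt m\,r_m(p)-a_p|&\le m^{-1/2}.\label{eq:clt}
\end{align}
For fixed $p$, we also have $r_m(p)=a_pm^{-1/2}+\bigO_p(m^{-3/2})$.
\end{lemma}

\begin{proof}
Let $W_m$ be a sum of $m$ independent centered Bernoulli$(p)$ variables, so that
$mr_m(p)=\E(W_m)_+$. Let $b_m(j)=\PR(\Bin(m,p)=j)$. Summing the identity
\[
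(j-mp)b_m(j)=mpq\bigl(b_{m-1}(j-1)-b_{m-1}(j)\bigr)
\]
over $j>mp$ gives de Moivre's formula \eqref{eq:moivre}. The last claim of the
lemma follows from it by Stirling's formula.

Given $W_{m-1}=x$, the conditional mean of $(W_m)_+-(W_{m-1})_+$ is
$p(x+q)_++q(x-p)_+-x_+$, which vanishes outside $(-q,p]$. The only point of
$\Z-(m-1)p$ in that interval is $x=p-u$, where $u=\{mp\}$. It has probability
$b_{m-1}(\lfloor mp\rfloor)$, and the conditional mean there is
\[
p(1-u)-(p-u)_+=\min\{qu,p(1-u)\}=pq\,\tau_p(mp).
\]
Together with \eqref{eq:moivre}, this proves \eqref{eq:rec}.

For iid centered $\xi_i$, the $L_1$-Wasserstein distance between
$\xi_1+\dots+\xi_m$ and the centered normal law of the same variance is at most
$\E|\xi_1|^3/\E\xi_1^2$ \citep[Theorem~1.1]{Gold10}. Here that ratio is at most
$1$. As $x\mapsto x_+$ is $1$-Lipschitz, $|mr_m(p)-\sqrt m\,a_p|\le1$, which is
\eqref{eq:clt}.
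\end{proof}

For $0<p\le1/2$, define $y_m(p)$ by \eqref{eq:Y} with $r_m(p)$ in place of
$R_m(\bmu)$. Thus $Y_m(\bmu)=\sum_pH_{\bmu}(p)y_m(p)$. Define also
\[
g_p(u):=\frac{(1-\near u/p)_+-p}{q},\qquad z_m(p):=a_p\,g_p(mp),\quad m\in\Z.
\]
The function $g_p$ is even and bounded by $1$ in absolute value. The Fourier
series of the tent function gives
\begin{equation}\label{eq:fourier}
z_m(p)=\frac\kappa{\sqrt{pq}}\sum_{k\in\Z\setminus\{0\}}
\frac{\sin^2(\pi kp)}{k^2}\,\ee(kmp).
\end{equation}

\begin{lemma}[Approximation in the mean]\label{lem:ticks}
For all $0<p\le1/2$ and $M\in\N$,
\[
\frac1M\sum_{m=1}^M|z_m(p)|\le3p^{3/2},
\qquad
\frac1M\sum_{m=1}^M|y_m(p)-z_m(p)|\le\frac{14p}{\sqrt M}.
\]
\end{lemma}

\begin{proof}
We have $(1-\near{mp}/p)_+=\sum_{k\in\Z}(1-|m-k/p|)_+$. Sum this over
$1\le m\le M$. Only those $k$ with $0<k<(M+1)p$ contribute, and each contributes
at most $1$. Therefore
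\begin{equation}\label{eq:gsum}
\sum_{m=1}^M|g_p(mp)|\le\frac{(M+1)p+Mp}q\le6Mp.
\end{equation}
Since $a_p\le\sqrt p/2$, the first claim follows.

Checking the ranges $[-p,0]$, $[0,p]$ and $[p,q]$ shows that
$\tau_p(u+p)-\tau_p(u)=g_p(u)$. So \eqref{eq:rec}, used at $m$ and at $m+1$,
gives
\[
y_m(p)=\sqrt m\,r_m(p)\,g_p(mp)
-\sqrt m\,\tau_p((m+1)p)\bigl(r_m(p)-r_{m+1}(p)\bigr).
\]
By \eqref{eq:rec} and \eqref{eq:moivre},
\[
m\bigl(r_m(p)-r_{m+1}(p)\bigr)=\bigl(1-\tau_p((m+1)p)\bigr)r_{m+1}(p)\in[0,p].
\]
With \eqref{eq:clt}, we obtain $|y_m(p)-z_m(p)|\le(|g_p(mp)|+p)/\sqrt m$. By
\eqref{eq:gsum}, the first $M'$ numerators sum to at most $7pM'$, for every $M'$.
Summation by parts now bounds the total by
$7p\sum_{m\le M}m^{-1/2}\le14p\sqrt M$.
\end{proof}

We turn to the theorem. For $x\in(0,1)$, let
\[
w_{\bmu}(x):=\frac{\#\{i:\bmu(i)=x\}+\#\{i:\bmu(i)=1-x\}}{\sqrt{x(1-x)}} .
\]
For a function $f$ on $(0,1)$, let $P_kf(\theta):=\sum_{j=0}^{k-1}f((\theta+j)/k)$.
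This is the sum of $f$ over the solutions of $kx=\theta$ in $\T$, so
$P_lP_k=P_{kl}$.

By \eqref{eq:fourier} and the second bound of Lemma~\ref{lem:ticks},
\[
\lim_{M\to\infty}\frac1M\sum_{m=1}^My_m(p)\ee(-m\theta)
=\frac{\kappa\sin^2(\pi\theta)}{\sqrt{pq}}
\sum_{k\in\Z:\;kp=\theta\text{ in }\T}\frac1{k^2}.
\]
The lemma also bounds each average on the left by $17p$. Since
$\sum_pH_{\bmu}(p)p\le1$, dominated convergence lets us sum over the atoms. We
find that $S_{\bmu}(\theta)$ exists and that
\begin{equation}\label{eq:B}
S_{\bmu}(\theta)=\kappa\sin^2(\pi\theta)\,B_{\bmu}(\theta),
\qquad B_{\bmu}:=\sum_{k\ge1}k^{-2}P_kw_{\bmu}.
\end{equation}
The formula in the theorem is the identity
\begin{equation}\label{eq:mob}
\sum_{l\ge1}\frac{\mob(l)}{l^2}P_lB_{\bmu}
=\sum_{l,k\ge1}\frac{\mob(l)}{(kl)^2}P_{kl}w_{\bmu}=w_{\bmu},
\end{equation}
which holds at every $\theta\in(0,1)$ where the double series converges
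absolutely. The sum of the absolute values of its terms is at most
\[
\sum_xw_{\bmu}(x)\sum_{n\ge1:\;nx=\theta\text{ in }\T}\frac{\mathsf d(n)}{n^2}.
\]
Every solution $n$ is at least $\near\theta/\near x$, and two solutions differ by
at least $1/\near x$. So the $j$th solution is at least $j\near\theta/\near x$.
Using $\mathsf d(n)\le2\sqrt n$, we bound the last display by
\[
C\near\theta^{-3/2}\sum_xw_{\bmu}(x)\near x^{3/2}
\le C\near\theta^{-3/2}\sum_pH_{\bmu}(p)\,p<\infty .
\]
This proves \eqref{eq:mob}. Finally, $S_{\bmu}$ depends only on a tail of the
curve. It determines $w_{\bmu}$, hence $H_{\bmu}$, and hence $\decr\bmu$ by
\eqref{eq:unfold}. \qed

\subsection{Proof of Theorem~\ref{thm:repel}}

Let $E_m=m^{3/2}(R_m(\bmu)-R_m(\bnu))$, $B=B_{\bmu}-B_{\bnu}$ and
$w=w_{\bmu}-w_{\bnu}$. Let $D$ be the left-hand side of \eqref{eq:repel}. We may
assume $D<\infty$, and we let $M\to\infty$ along a subsequence attaining the
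$\liminf$.

Fix $\theta\in(0,1)$ and write
$\sum_{m=1}^{M-1}(Y_m(\bmu)-Y_m(\bnu))\ee(-m\theta)$ as a linear combination of
$E_1,\dots,E_M$. For $m\le M-2$, the coefficient of $E_m$ is
\[
\ee(-m\theta)\Bigl(\sqrt{1-\tfrac1m}\,\ee(\theta)-2
+\sqrt{1+\tfrac1m}\,\ee(-\theta)\Bigr)
=-4\sin^2(\pi\theta)\,\ee(-m\theta)+\bigO(1/m).
\]
The last two coefficients are bounded. By Cauchy--Schwarz, the errors contribute
at most $C(\sum_{m\le M}E_m^2)^{1/2}=o(M)$. So \eqref{eq:B} gives
\[
\frac1M\sum_{m=1}^ME_m\,\ee(-m\theta)\longrightarrow-\frac\kappa4B(\theta).
\]
For finitely many distinct $\theta$, the Gram matrix of the vectors
$(M^{-1/2}\ee(m\theta))_{m\le M}$ tends to the identity. Bessel's inequality
therefore yields $\nrm B_2\le4D/\kappa\le99D$, where the norm is taken with
respect to counting measure on $(0,1)$.

The value $P_lB(\theta)$ is a sum of $l$ values of $B$, and different $\theta$ use
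disjoint sets of arguments. Hence $\nrm{P_lB}_2\le\sqrt l\nrm B_2$, and
\eqref{eq:mob} gives
\[
\nrm w_2\le\sum_{l\ge1}\frac{|\mob(l)|}{l^{3/2}}\nrm B_2
=\frac{\zeta(3/2)}{\zeta(3)}\nrm B_2\le2.2\cdot99D\le160\sqrt2\,D.
\]
Since $\nrm w_2^2\ge2\sum_p(H_{\bmu}(p)-H_{\bnu}(p))^2/(pq)$, this proves
\eqref{eq:repel}.

Each nonzero term of the last sum is at least $4$. This gives the bound $1/80$
and part~(a). It also shows that $H_{\bmu}-H_{\bnu}$ has finite support if
$(E_m)$ is bounded. Whenever that support is finite, Lemma~\ref{lem:atom} gives
\[
R_m(\bmu)-R_m(\bnu)=m^{-1/2}\sum_p(H_{\bmu}(p)-H_{\bnu}(p))\,a_p+\bigO(m^{-3/2}),
\]
and both directions of (b) follow. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

We first build a finite version of the inversion formula, which shows each atom
as a narrow peak. We then count the peaks.

Fix an integer $L\ge2$ and let $M=L^3$. The normalized Fej\'er kernel
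\[
K(x):=\frac1M\sum_{|m|<M}\Bigl(1-\frac{|m|}M\Bigr)\ee(mx)
=\Bigl(\frac{\sin\pi Mx}{M\sin\pi x}\Bigr)^2
\]
satisfies $0\le K(x)\le\min\{1,(2M\near x)^{-2}\}$ and $\int_\T MK=1$. For a
sequence $z$, define
\begin{align*}
(F_lz)_m&:=\frac1{l^2}\sum_{|j|<l}(l-|j|)\,z_{lm+j},\\
T_z(\theta)&:=\frac2M\sum_{m=1}^{M-1}\Bigl(1-\frac mM\Bigr)\cos(2\pi m\theta)
\sum_{l=1}^L\mob(l)(F_lz)_m .
\end{align*}
Since $\sum_m(l-|n-lm|)_+\le l$ for every $n$, we have
\begin{equation}\label{eq:Tbound}
|T_z(\theta)|\le2L\max_{l\le L}\frac1{lM}\sum_{1\le n<lM}|z_n|.
\end{equation}
Let $\gamma(p):=\kappa\sin^2(\pi p)/\sqrt{pq}$. On $(0,1/2]$, we have
$cp^{3/2}\le\gamma(p)\le Cp^{3/2}$ and $|\gamma'(p)|\le Cp^{1/2}$.

\begin{lemma}[Finite inversion]\label{lem:peak}
For all $0<p\le1/2$ and $\theta\in\T$,
\[
\bigl|T_{y(p)}(\theta)-\gamma(p)\bigl[K(\theta-p)+K(\theta+p)\bigr]\bigr|
\le CpL^{-1/7}.
\]
\end{lemma}

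\begin{proof}
Write $z=z(p)$. By \eqref{eq:Tbound} and Lemma~\ref{lem:ticks}, replacing $y(p)$
by $z$ costs at most $28Lp/\sqrt M=28pL^{-1/2}$. If $p<1/M$, then both
$|T_z(\theta)|$ and $\gamma(p)$ are at most $CLp^{3/2}\le CpL^{-1/2}$, and we are
done.

Let $p\ge1/M$. Each sequence $F_lz$ is even, so $T_z(\theta)$ equals
\begin{equation}\label{eq:twosided}
\frac1M\sum_{|m|<M}\Bigl(1-\frac{|m|}M\Bigr)\ee(-m\theta)
\sum_{l=1}^L\mob(l)(F_lz)_m
\end{equation}
with the term $m=0$ removed. That term has modulus at most
$L\sqrt p/M\le pL^{-1/2}$. By \eqref{eq:fourier} and the identity
$\sin^2(\pi x)\sum_{|j|<l}(l-|j|)\ee(jx)=\sin^2(\pi lx)$,
\[
(F_lz)_m=\frac\kappa{\sqrt{pq}}\sum_{k\ne0}\frac{\sin^2(\pi klp)}{(kl)^2}\,\ee(klmp).
\]
Hence \eqref{eq:twosided} equals
\[
\frac\kappa{\sqrt{pq}}\sum_{l\le L}\mob(l)\sum_{k\ge1}v_{kl},
\qquad
v_n:=\frac{\sin^2(\pi np)}{n^2}\bigl[K(\theta-np)+K(\theta+np)\bigr].
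\]
If $l$ ranged over all of $\N$, the double sum would be $v_1$, which gives the
desired main term. It remains to show that
$\Sigma:=\sum_{l>L}\sum_{k\ge1}v_{kl}$ is at most $Cp^{3/2}L^{-1/7}$.

On the one hand, $v_n\le2/n^2$ gives $\Sigma\le C/L$. On the other hand,
$\Sigma\le\sum_n\mathsf d(n)v_n\le C\sum_nn^{1/4}v_n$. Split $\N$ into consecutive
blocks of $\lfloor1/p\rfloor$ integers. Within a block, the points $np$ are
$p$-separated in $\T$. Since $Mp\ge1$, the sum of $K(\theta\pm np)$ over a block
is at most $C$. On the $j$th block,
\[
n^{-7/4}\sin^2(\pi np)\le C(p/j)^{7/4};
\]
use $|\sin\pi np|\le\pi np$ for $j=1$, and $n\ge j/(4p)$ for $j\ge2$. Summing over
$j$ gives $\Sigma\le Cp^{7/4}$. The two bounds together give
$\Sigma\le C(p^{7/4})^{6/7}L^{-1/7}=Cp^{3/2}L^{-1/7}$.
\end{proof}

Suppose now that $|R_m(\bmu)-R_m(\bnu)|\le L^{-8}$ for all $m\le L^4$. We claim that
\begin{equation}\label{eq:claim}
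\nrm{\decr\bmu-\decr\bnu}_\infty\le CL^{-1/35}.
\end{equation}
For $m<L^4$ we have $|Y_m(\bmu)-Y_m(\bnu)|\le4L^{-2}$, so
$|T_{Y(\bmu)}-T_{Y(\bnu)}|\le8/L$ by \eqref{eq:Tbound}. Let
$H=H_{\bmu}-H_{\bnu}$. Summing Lemma~\ref{lem:peak} over the atoms gives
\begin{equation}\label{eq:peaks}
\Bigl|\sum_pH(p)\gamma(p)\bigl[K(\theta-p)+K(\theta+p)\bigr]\Bigr|\le CL^{-1/7},
\qquad\theta\in\T.
\end{equation}

Let $\eta=\nrm{\bar\bmu-\bar\bnu}_\infty$ and $\rho=L^{1/14}/M$. We first show
that $\eta\le CL^{-1/35}$, and for this we may assume $\eta>4\rho$. By symmetry,
suppose that $\bar\bmu(j)=\bar\bnu(j)+\eta$ for some $j$. Let $\psi$ be $0$ up to
$\bar\bmu(j)-\eta/2$, be $1$ from $\bar\bmu(j)$ on, and be linear in between.
Then
\begin{equation}\label{eq:count}
\sum_pH(p)\psi(p)=\sum_i\psi(\bar\bmu(i))-\sum_i\psi(\bar\bnu(i))\ge j-(j-1)=1.
\end{equation}
Define $f(\theta)=\psi(\near\theta)/\gamma(\near\theta)$ on $\T$, with $f(0)=0$.
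This function vanishes for $\near\theta\le\eta/2$, is bounded by $C\eta^{-3/2}$,
and is $C\eta^{-5/2}$-Lipschitz.

At most $8/\eta$ points $p\ge\eta/4$ have $H(p)\ne0$. Let $J\subset\T$ be the
union of the arcs of radius $\rho$ around these points and their negatives. Its
length satisfies $M|J|\le32L^{1/14}/\eta$. For \emph{every} $p$ with $H(p)\ne0$,
the functions $f\mathbf 1_J$ and $f$ agree within distance $\rho$ of $\pm p$:
either those arcs lie in $J$, or $p<\eta/4$ and $f$ vanishes on them. The density
$MK$ gives mass at most $1/(2M\rho)\le L^{-1/14}$ to $\{\near x>\rho\}$. Therefore
\[
\Bigl|M\int_Jf(\theta)K(\theta\pm p)\,d\theta-f(p)\Bigr|\le C\eta^{-5/2}L^{-1/14}.
\]
Multiply by $H(p)\gamma(p)$ and sum over $p$ and both signs, noting that
$\sum_p|H(p)|\gamma(p)\le C$. By \eqref{eq:peaks} and \eqref{eq:count},
\[
2\le2\sum_pH(p)\psi(p)\le CM|J|\nrm f_\infty L^{-1/7}+C\eta^{-5/2}L^{-1/14}
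\le C\eta^{-5/2}L^{-1/14}.
\]
Thus $\eta\le CL^{-1/35}$.

To undo the folding, note that $R_1(\bmu)=1-\nrm{\bmu}_2^2$ and
$\bigl|\nrm{\bar\bmu}_2^2-\nrm{\bar\bnu}_2^2\bigr|\le2\eta$. By \eqref{eq:unfold},
$|s_{\bmu}-s_{\bnu}|\le L^{-8}+2\eta$, and \eqref{eq:claim} follows.

Choose an integer $a$ so large that the right-hand side of \eqref{eq:claim} with
$L=n^a$ is at most $1/n$ for all $n\ge2$. The first assertion of the theorem then
holds with $A=8a$. For the second,
\[
\tv{\decr\bmu-\decr\bnu}=\sum_i\bigl(\decr\bmu(i)-\decr\bnu(i)\bigr)_+
\le\sum_i\min\{\bmu(i),1/n\}\le2\Lambda_n(\bmu).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:levy}}

\paragraph{Lower bound.}
Fix $m$. Let $\Psi(u)=e^ur_m(e^{-u})$ for $u\ge0$ and $\Psi(u)=0$ for $u<0$. This
function is continuous and tends to $1$ at $+\infty$. Differentiating
\eqref{eq:moivre} gives, with $p=e^{-u}$ and $mp\notin\Z$,
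\[
\Psi'(u)=\{mp\}\,\PR\bigl(\Bin(m-1,p)=\lfloor mp\rfloor\bigr)\in[0,1].
\]
Since $R_m(\bmu)=\E\Psi(I_{\bmu})$, any $\lambda$ satisfying \eqref{eq:levydef} has
\[
1-R_m(\bmu)=\int G_{\bmu}\Psi'
\le\lambda+\int G_{\bnu}(u+\lambda)\Psi'(u)\,du
=\lambda+1-\E\Psi(I_{\bnu}-\lambda)\le2\lambda+1-R_m(\bnu).
\]
Exchanging $\bmu$ and $\bnu$, we conclude that $\eps\le2\dL(\bmu,\bnu)$.

\paragraph{Upper bound: reduction to a convolution.}
By Theorem~\ref{thm:inv} we may assume $\eps>0$. Since $\dL\le1$, we may also
assume that $\eps$ is below any given universal constant. Let
$n=\lfloor\eps^{-1/A}\rfloor$, so that $\nrm{\decr\bmu-\decr\bnu}_\infty\le1/n$ by
Theorem~\ref{thm:finite}.

Put $h(x)=\PR(\Poi(x)=\lfloor x\rfloor)$. This function is continuous, with
$h(0)=1$ and $h(x)\le Cx^{-1/2}$. Off the integers, $h'(x)=-\{x\}h(x)/x\in[-1,0]$.
The Poisson form of de Moivre's formula is $\E|\Poi(x)-x|=2xh(x)$.

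For $t>0$, let $m=\lceil t\rceil$ and $\omega(p)=ph(tp)-r_m(p)$. Each of the two
terms is $1$-Lipschitz in $p$, by the monotone couplings of Poisson and of
binomial variables. The Wasserstein distance between Bernoulli$(p)$ and $\Poi(p)$
is $2(e^{-p}-1+p)\le p^2$, so $|r_m(p)-ph(mp)|\le p^2/2$. Also
$|h(mp)-h(tp)|\le p$. Hence $|\omega(p)|\le2p^2$, and
\[
|\omega(x)-\omega(y)|\le2\min\{|x-y|,(x+y)^2\}\le2\sqrt{|x-y|}\,(x+y).
\]
Summing over the pairs $(\decr\bmu(i),\decr\bnu(i))$ gives, for all $t>0$,
\begin{equation}\label{eq:poisson}
\Bigl|\sum_i\bmu(i)h(t\bmu(i))-\sum_i\bnu(i)h(t\bnu(i))\Bigr|
\le\delta:=\eps+\frac4{\sqrt n}\le C\eps^c .
\end{equation}
We may assume $\delta\le1/16$. Now let
\[
\varphi(v):=-\frac d{dv}h(e^v)=\{e^v\}h(e^v).
\]
This is a probability density on $\R$ with $\varphi(v)\le\min\{e^v,Ce^{-v/2}\}$, and
\[
\sum_i\bmu(i)h(e^u\bmu(i))=\E h(e^{u-I_{\bmu}})=1-(\varphi*G_{\bmu})(u).
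\]
With $G=G_{\bmu}-G_{\bnu}$, inequality \eqref{eq:poisson} therefore says that
$\nrm{\varphi*G}_\infty\le\delta$.

\paragraph{Upper bound: deconvolution.}
The transform
\[
\widehat\varphi(s):=\int_\R\varphi(v)e^{-sv}\,dv=\int_0^\infty\{x\}h(x)x^{-s-1}\,dx
\]
is analytic for $-1/2<\Re s<1$ and bounded on closed substrips. We do not know
whether it vanishes on the imaginary axis, but the following is enough.

\begin{lemma}\label{lem:kernel}
For $0<\beta\le1/2$, the set
$Z_\beta=\{\xi\in\R:|\widehat\varphi(\mathrm i\xi)|\le\beta\}$ satisfies
\[
\int_{Z_\beta}\frac{d\xi}{\xi^2}\le C\exp\Bigl(-c\sqrt{\log(1/\beta)}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $s=3/4+\mathrm i\xi$. The function $\{x\}h(x)$ jumps by $-h(k)$ at each
$k\in\N$, so integration by parts gives
\[
s\widehat\varphi(s)=\int_0^\infty\Bigl(1-\frac{\{x\}^2}x\Bigr)h(x)x^{-s}\,dx
-\sum_{k\ge1}h(k)k^{-s}.
\]
Both terms converge absolutely. The integral tends to $0$ as $|\xi|\to\infty$, by
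the Riemann--Lebesgue lemma. Stirling's bounds give
$|\sqrt{2\pi k}\,h(k)-1|\le1/(12k)$, whence
\[
\Bigl|\sqrt{2\pi}\sum_{k\ge1}h(k)k^{-s}-\zeta(s+\tfrac12)\Bigr|
\le\frac{\zeta(9/4)}{12}<\frac17,
\qquad\text{while}\qquad
|\zeta(s+\tfrac12)|\ge\frac1{\zeta(5/4)}\ge\frac15 .
\]
So $|\widehat\varphi(3/4+\mathrm i\xi)|\ge c/|\xi|$ for all large $|\xi|$.

For integers $j$ with $|j|$ large, apply Lemma~\ref{lem:cartan} to a fixed
multiple of $\widehat\varphi(\cdot+\mathrm ij)$. It gives
\[
|Z_\beta\cap[j,j+1]|\le C\beta^{c/\log(2+|j|)}.
\]
After adjusting the constants, this also holds for the finitely many remaining
$j$, since the zeros of $\widehat\varphi$ are isolated and of finite order. As
$\widehat\varphi(0)=1$, the set $Z_\beta$ avoids a fixed neighborhood of $0$.
Consequently $\int_{Z_\beta}\xi^{-2}d\xi\le C\beta^{c/\log T}+2/T$ for every
$T\ge2$. Take $\log T=\sqrt{\log(1/\beta)}$.
\end{proof}

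Let $0<\lambda<\dL(\bmu,\bnu)$. One of the inequalities \eqref{eq:levydef} fails at
some $u$, and by monotonicity $|G|\ge\lambda$ on $[u,u+\lambda]$. Let
$\chi(v)=(1-\delta|v-u|)_+$, which is at least $1/2$ on that interval. With norms
in $L_2(\R)$, we get $\nrm{\chi G}_2^2\ge\lambda^3/4$. Next,
\[
(\varphi*(\chi G))(v)=\chi(v)(\varphi*G)(v)
+\int\varphi(t)\bigl(\chi(v-t)-\chi(v)\bigr)G(v-t)\,dt .
\]
Since $|G|\le1$, Minkowski's inequality gives
\[
\nrm{\varphi*(\chi G)}_2\le\delta\nrm\chi_2+\nrm{\chi'}_2\int|t|\varphi(t)\,dt
\le C\sqrt\delta .
\]
The function $\chi G$ has compact support and total variation at most $4$, so its
Fourier transform is bounded by $4/|\xi|$. Apply Plancherel's theorem, treating
$Z_\beta$ and its complement separately:
\[
\frac{\lambda^3}4\le\nrm{\chi G}_2^2
\le\frac{C\delta}{\beta^2}+C\int_{Z_\beta}\frac{d\xi}{\xi^2}.
\]
Take $\beta=\delta^{1/4}$. Lemma~\ref{lem:kernel} and $\delta\le C\eps^c$ finish
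the proof. \qed

\subsection{Proof of Theorem~\ref{thm:proxy}}

Let $Q_n(s)=\sum_i\bmu(i)(1-s\bmu(i))^n$. We first show that each proxy is an
integral of some $Q_n$ against a measure on $[0,2]$ of mass at most $1$:
\begin{equation}\label{eq:mix}
\begin{gathered}
\E U_m=Q_m(1),\qquad
\E\Phi_m(\emp)=\int_0^\infty Q_{m-1}(1-e^{-t})\frac{e^{-t}}{\sqrt{\pi t}}\,dt,\\
\rad_m=\int_0^\pi Q_{m-1}(1-\cos t)\frac{1+\cos t}{2\pi}\,dt .
\end{gathered}
\end{equation}
The first formula is immediate. The other two quantities have the form
$\frac1m\sum_i\E f(m\emp(i))$, with $f(k)=\sqrt k$ and
$f(k)=\frac12\E|\sigma_1+\dots+\sigma_k|$ respectively
\citep[proof of Lemma~3.2]{CKW20}. Since $f(0)=0$,
\[
\frac1m\E f(\Bin(m,p))=p\,\E\frac{f(Z+1)}{Z+1},\qquad Z\sim\Bin(m-1,p).
\]
In the two cases, $f(k+1)/(k+1)$ equals
\[
\int_0^\infty e^{-kt}\frac{e^{-t}}{\sqrt{\pi t}}\,dt
\qquad\text{and}\qquad
\frac12\PR(\sigma_1+\dots+\sigma_k\in\{0,1\})
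=\int_0^\pi\cos^kt\;\frac{1+\cos t}{2\pi}\,dt .
\]
Now \eqref{eq:mix} follows from $\E x^Z=(1-(1-x)p)^{m-1}$.

\paragraph{Part (a).}
Let $d=2b+2$ and consider the distributions on $d$ atoms with
$1/2>\bmu(1)>\dots>\bmu(d)>0$. They form an open set of dimension $2b+1$. For each
of them $\E U_m$ decays exponentially. Laplace's method, applied at $t=0$, expands
each of the two integrals in \eqref{eq:mix} as
$\sum_{j=0}^{b-1}c_j(\bmu)m^{-j-1/2}+\bigO_{\bmu}(m^{-b})$, with coefficients
continuous in $\bmu$. By the Borsuk--Ulam theorem, two points of the open set
share all $2b$ coefficients.

\paragraph{Part (b).}
Let $p(t)=(1+\frac12\cos t)/N$, and for $1\le j\le N$ put
\[
\bmu(j)=p\Bigl(\frac{2j\pi}N\Bigr),\qquad\bnu(j)=p\Bigl(\frac{(2j+1)\pi}N\Bigr).
\]
Both vectors sum to $1$. Two atoms of $\bmu$ have mass exactly $1/N$, whereas
$|N\bnu(j)-1|\ge\frac12\sin(\pi/N)\ge1/N$ for all $j$. This gives the $\ell_\infty$
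bound. It also shows that $G_{\bmu}$ jumps by $2/N$ at $\log N$, while $G_{\bnu}$
is constant within distance $1/(2N)$ of that point. Hence $\dL\ge1/(2N)$.

Fix $s\in[0,2]$ and $n\ge0$, and expand
$p(t)(1-sp(t))^n=\sum_kc_ke^{\mathrm ikt}$. For complex $t$ with $|\Im t|\le1$, we
have $|\cos t|\le2$, so $|p(t)-1/N|\le1/N$. It follows that $|p(t)|\le2/N$ and
$|1-sp(t)|\le(1-s/N)+s/N=1$. Shifting the contour gives $|c_k|\le(2/N)e^{-|k|}$.
The values of $Q_n(s)$ for $\bmu$ and $\bnu$ therefore differ by
\begin{equation}\label{eq:alias}
\Bigl|2N\sum_{l\text{ odd}}c_{lN}\Bigr|\le\frac{8e^{-N}}{1-e^{-2N}}\le9e^{-N}.
\end{equation}
By \eqref{eq:mix}, the same bound holds for each proxy.

Finally, let $m\le N/2$. All masses are then below $1/m$, so $R_m=Q_m(1)$ by
\eqref{eq:moivre}. The corresponding trigonometric polynomial has degree $m+1<N$,
and the left-hand side of \eqref{eq:alias} is zero. \qed

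\appendix
\section{An auxiliary lemma on small values of analytic functions}

The following is a standard estimate of Cartan type
\citep[cf.][Lecture~11]{Levin96}. We prove it in the form used above. Let
$\Omega=\{s:-1/4<\Re s<7/8,\ |\Im s|<2\}$.

\begin{lemma}\label{lem:cartan}
Let $f$ be analytic on $\Omega$, with $|f|\le1$ and $|f(3/4)|\ge e^{-N}$ for some
$N\ge1$. Then for $0<\beta<1$,
\[
\bigl|\{\xi\in[0,1]:|f(\mathrm i\xi)|\le\beta\}\bigr|\le C\beta^{c/N}.
\]
\end{lemma}

\begin{proof}
Fix a conformal map $\phi$ of $\Omega$ onto the unit disk with $\phi(3/4)=0$, and
fix $\rho<1$ such that $|\phi|<\rho$ on the segment $[0,\mathrm i]$. Let
$s_1,\dots,s_k$ be the zeros of $f$ in $\{|\phi|\le\rho\}$, counted with
multiplicity. Write $f=g\prod_jb_j$, where
\[
b_j=\frac{\phi-\phi(s_j)}{1-\overline{\phi(s_j)}\,\phi}.
\]
The maximum principle gives $|g|\le1$. From $e^{-N}\le\rho^k|g(3/4)|$ we get
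$k\le CN$ and $|g(3/4)|\ge e^{-N}$. The function $-\log|g|$ is nonnegative and
harmonic on $\{|\phi|<\rho\}$, so Harnack's inequality gives $|g|\ge e^{-CN}$ on the
segment. Since $\phi^{-1}$ is Lipschitz on the closed disk of radius $\rho$, we also
have $|b_j(s)|\ge c|s-s_j|$ there. Hence
\[
|f(\mathrm i\xi)|\ge e^{-CN}\prod_{j=1}^k|\mathrm i\xi-s_j|,\qquad0\le\xi\le1.
\]
Let $N'=\max\{k,\lceil N\rceil\}\le CN$. By H\"older's inequality,
\[
\int_0^1|f(\mathrm i\xi)|^{-1/(2N')}\,d\xi
\le C\prod_{j=1}^k\Bigl(\int_0^1|\mathrm i\xi-s_j|^{-1/2}\,d\xi\Bigr)^{1/N'}\le C,
\]
and Markov's inequality completes the proof.
\end{proof}

\end{document}
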